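# The Cost of Observer and Homomorphic Factorizations of Group Trellis Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forney's factorization theorem splits a reduced $N$-state trellis realization over $\mathbb Z_{p^e}$ into atomic factors with no increase in the number of states, if the factors are allowed to be nonhomomorphic. We show that the dual statement fails for every $e\ge2$. For a fixed symbol order, realizing a code with an $N$-state conventional trellis as an intersection of deterministic trellises of bounded size requires $\Theta(N^e)$ states in the worst case, even if these trellises are nonlinear. The same cost arises in the original setting if the factors must be homomorphic and of bounded size. We also bound the tradeoff between factor size and total size.

## I. Introduction

Every reduced linear trellis realization is a product of elementary trellises [1], [2]. Conti and Boston [3] strengthened this theorem, and observed that it fails over $\mathbb Z_4$ if the elementary factors must be group trellises.

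Forney [4] recovered the theorem for finite abelian groups by means of controller granules. His factors realize sets of coset representatives, so they need not be homomorphic, but their product has exactly as many states as the given realization. He proposed finding a dual decomposition into observer granules.

Duality exchanges sums and intersections of codes. The dual of a product is thus a bank of small machines that read a word without communicating, and accept it if none of them objects. A minimal conventional trellis over a field splits in this way at no cost, with one machine per parity check. One might hope that over groups nonhomomorphic machines would again remove the cost.

Our main result is that they do not. Let $q=p^e$ with $p$ prime and $e\ge 2$, let $N$ be a power of $p$, and let $M$ be a power of $q$ with $q\le M\le N$. We construct a code over $\mathbb Z_q$ with an $N$-state conventional trellis for which the best bank of deterministic machines, each with at most $M$ states, has exactly
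$$N^e/M^{e-1}$$
states in all. The dual code requires the same number of states in a product of group trellises with at most $M$ states each, conventional or tail-biting.

In Section II we obtain from [4] the upper bounds $N^e$ and $N(N/M)^{2(e-1)}$. They apply to products for all group trellises over $\mathbb Z_q$, and to banks for conventional ones. So the exponent $e$ is exact when $M=N^{o(1)}$. Section III constructs the codes, and Section IV proves the main result. Section V treats homomorphic products, and shows that for $e\ge3$ they attain the second upper bound for infinitely many pairs $(N,M)$.

The closest earlier results are qualitative. Examples in [3]–[5] show that minimal homomorphic constructions may not exist. Direct sums of such examples do not give our bounds, since they factor into their summands. Minimal syndrome-formers for group codes do exist [6], [7], but they are not required to split into independent machines. Kupferman and Mosheiff [8] study whether an automaton is an intersection of smaller ones at all. We know of no earlier determination of the resulting state complexity for group codes.

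The idea that a long stream of additive updates forces an automaton to behave linearly is due to Ganguly [9] and to Li, Nguyen and Woodruff [10]. Hosseini, Lovett and Yaroslavtsev [11] obtain it for short streams over finite abelian groups by Fourier analysis. Their reduction treats one machine and loses a constant factor in the number of state bits, which is the quantity at issue here. Our argument treats a whole deterministic bank at once, with no loss.

### A. Preliminaries

A trellis realization $\mathcal R$ of length $n$ has symbol alphabets $\mathcal A_j$, finite state spaces $\mathcal S_j$, and constraint codes $\mathcal C_j\subseteq\mathcal S_j\times\mathcal A_j\times\mathcal S_{j+1}$, for $j\in\mathbb Z_n$. Its *behavior* $\mathfrak B$ is the set of trajectories satisfying all constraints. Its *code* is the set of their symbol sequences, which we say it *accepts*. It is *conventional* if $|\mathcal S_0|=1$. Its *width* is $\max_j|\mathcal S_j|$. As in [4], the symbol order is fixed.

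In a *group realization*, the alphabets and state spaces are finite abelian groups and the constraint codes are subgroups. A group, group code or group realization is *over $\mathbb Z_q$* if all groups involved are annihilated by $q$. A realization is *reduced* if its state spaces and constraint codes are the projections of $\mathfrak B$. Replacing them by these projections does not change $\mathfrak B$.

An *observer* is a trellis realization, with no algebraic structure assumed, such that:

- each pair $(s_j,x_j)$ has at most one successor $s_{j+1}$;
- there is a *start time* $j$ with $|\mathcal S_j|=1$.

This is what we mean by a deterministic trellis or machine. Different observers may have different start times.

An *observer factorization* of a code $\mathcal C$ is a finite family of observers whose codes have intersection $\mathcal C$. A *homomorphic factorization* is a finite family of group realizations whose codes have sum $\mathcal C$. In either case the factors $\mathcal R_i$ combine into a realization of $\mathcal C$ with state spaces $\prod_i\mathcal S_{i,j}$. The *width* of the factorization is $\max_j\prod_i|\mathcal S_{i,j}|$, and its *factor width* is $\max_{i,j}|\mathcal S_{i,j}|$.

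We use two known results.

**Minimal realizations** [5], [7]. A group code $\mathcal C$ has a conventional group realization that minimizes every $|\mathcal S_j|$ among conventional realizations. It is an observer, and its state spaces are quotients of $\mathcal C$. The minimal realization of the dual code $\mathcal C^\perp$ has state spaces of the same sizes.

**State space sizes** [4, Sec. III-E]. A *fragment* $\mathcal F$ is either a run of cyclically consecutive constraint codes together with the set $E(\mathcal F)$ of state spaces between them, or the whole realization. Fragments are ordered by inclusion. Let $\mathfrak B_{\mathcal F}$ consist of the trajectories supported in $\mathcal F$, and let $\mathfrak B_{<\mathcal F}=\sum_{\mathcal F'<\mathcal F}\mathfrak B_{\mathcal F'}$. The *granule* of $\mathcal F$ is $\Gamma_{\mathcal F}=\mathfrak B_{\mathcal F}/\mathfrak B_{<\mathcal F}$. In a reduced group realization,
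$$|\mathcal S_j|=\prod_{\mathcal F:\ \mathcal S_j\in E(\mathcal F)}|\Gamma_{\mathcal F}|.\tag{1}$$

## II. Factorizations from granules

### A. Ordered generators

Let $\mathcal R$ be a reduced realization over $\mathbb Z_q$. We refine its granules into a $p$-generator sequence, in the manner of Vazirani, Saran and Rajan [12].

For each $\mathcal F$, take a composition series from $\mathfrak B_{<\mathcal F}$ to $\mathfrak B_{\mathcal F}$. From each term after the first, choose an element outside the preceding term, and call it a *generator* with *span* $\mathcal F$. List the generators by increasing $|E(\mathcal F)|$, and within each granule in the order of the series.

A generator is *active* at $j$ if $\mathcal S_j\in E(\mathcal F)$. Otherwise its state at $j$ is zero. By (1), exactly $\log_p|\mathcal S_j|$ generators are active at $j$.

Write $g'\prec g$ if $g'$ precedes $g$ and its span is contained in that of $g$. Call a set of generators *closed* if it is closed downward under $\prec$.

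**Lemma (closed sets).** If a closed set $G$ has $c$ members active at $j$, then the projection of $\langle G\rangle$ onto $\mathcal S_j$ has at most $p^c$ elements.

*Proof.* By construction, $pg\in\langle g':g'\prec g\rangle$. Reducing coefficients from the last generator to the first, we may write each element of $\langle G\rangle$ as $\sum_{g\in G}c_gg$ with $0\le c_g<p$. Only the active terms affect the state at $j$. ∎

### B. Upper bounds

For a subgroup $D\subseteq\mathfrak B$, let $\mathcal R(D)$ be the realization whose state spaces and constraint codes are the projections of $D$. Its behavior lies between $D$ and $\mathfrak B$. Hence if $\sum_iD_i=\mathfrak B$, then the $\mathcal R(D_i)$ form a homomorphic factorization of the code of $\mathcal R$.

**Theorem (upper bounds).** Let $\mathcal C$ have a group realization $\mathcal R$ over $\mathbb Z_q$ of width at most $N=p^w$.

(a) $\mathcal C$ has a homomorphic factorization with factor width at most $q$ and width at most
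$$\prod_{i=1}^wp^{\min(i,e)}\le\min\{N^e,\ N^{(w+1)/2}\}.$$

(b) If $M$ is a power of $p$ and $q\le M\le N$, then $\mathcal C$ has a homomorphic factorization with factor width at most $M$ and width at most $N(N/M)^{2(e-1)}$.

(c) If $\mathcal R$ is conventional, then $\mathcal C$ also has observer factorizations satisfying these bounds.

*Proof.* We may assume that $\mathcal R$ is reduced.

(a) Take one factor $\mathcal R(\langle g\rangle)$ for each generator $g$. Suppose $g$ is the $i$th generator active at $j$. The initial segment of the list ending with $g$ is closed, so by the lemma the state of $g$ at $j$ has order at most $p^i$. Its order is also at most $q$.

(b) Let $N/M=p^t$. Start with the set $G$ of all generators. Wherever a member of $G$ is active, some $\prec$-maximal member is active. Choose an inclusion-minimal set of maximal members that covers all such times, and remove it from $G$. The remaining set is closed.

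The active times of a generator form an arc of $\mathbb Z_n$ or all of $\mathbb Z_n$. Among three such sets with a common point, one lies in the union of the other two. So at most two of the removed generators are active at any time.

Perform this removal $t$ times. At each $j$, at most $w-t$ remaining generators and some number $c_j\le2t$ of removed generators are then active. Take as factors $\mathcal R(\langle G\rangle)$ and $\mathcal R(\langle g\rangle)$ for each removed $g$. By the lemma, each factor has width at most $M$, and the total size at $j$ is at most
$$p^{w-c_j}q^{c_j}\le Np^{2t(e-1)}.$$

(c) Apply (a) or (b) to the minimal realization of $\mathcal C^\perp$. This gives conventional factors whose codes $\mathcal D_i$ sum to $\mathcal C^\perp$, so $\mathcal C=\bigcap_i\mathcal D_i^\perp$. The minimal realization of $\mathcal D_i^\perp$ is an observer, and at no time has more states than the $i$th factor. ∎

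## III. Accumulator codes

### A. Alphabets

From now on $e\ge2$. Let $V=\mathbb Z_q^k$ and $W=p^{e-1}V=\{v\in V:pv=0\}$. Then $W$ is a $k$-dimensional vector space over $\mathbb F_p$. We write $W^*$ for its dual space.

Given subspaces $U\subseteq Y\subseteq W$, choose $v_1,\dots,v_d\in V$ such that the $p^{e-1}v_i$ form a basis of $U$. The $v_i$ generate a free $\mathbb Z_q$-module $F$ of rank $d$, with $F\cap W=U$. Define $A(U,Y)=F+Y$, and $A(U)=A(U,W)$. The group $A=A(U,Y)$ satisfies
$$A\cap W=Y,\qquad pA\cap W=U,\qquad |A|=|Y|\,|U|^{e-1}.$$

**Lemma (index bound).** Let $H$ be a subgroup of $A=A(U,Y)$, and let $K\subseteq W$ be a subspace containing $H\cap W$. Then
$$[A:H]\ \ge\ [Y:Y\cap K]\cdot[U:U\cap K]^{e-1}.$$

*Proof.* Multiplication by $p$ maps $p^iH$ onto $p^{i+1}H$ with kernel $p^iH\cap W$. Thus $|H|=\prod_{i=0}^{e-1}|p^iH\cap W|$. The group with $i=0$ lies in $Y\cap K$, and the others lie in $U\cap K$. ∎

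If $K$ is the annihilator of a subspace $X\subseteq W^*$, then $[W:K]=|X|$ and $[U:U\cap K]=|X_{|U}|$, where $X_{|U}$ is the space of restrictions to $U$.

### B. Generic lists

Let $1\le a\le d\le k$. We call a list $\mathcal U$ of $d$-dimensional subspaces of $W$ *$a$-generic* if it has the following property: whenever $W^*=\bigoplus_iX_i$ with all $\dim X_i\le a$, there is a $U\in\mathcal U$ such that restriction to $U$ is injective on every $X_i$. This is a simultaneous version of the rank-preserving families of [13].

**Lemma (generic lists).**

(a) The list of all $d$-dimensional subspaces is $d$-generic.

(b) If $d\ge a+\log_p2k$, then there is an $a$-generic list with $\lceil k^2\log_2p\rceil+k$ members.

*Proof.* (a) Concatenate bases of the $X_i$, and map the resulting $k$ vectors to the unit vectors of $\mathbb F_p^d$ in cyclic order. This linear map is onto, and is injective on each $X_i$. Let $U$ be the annihilator of its kernel.

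(b) A nonzero functional vanishes on a uniformly random $U$ with probability $(p^{k-d}-1)/(p^k-1)\le p^{-d}$. The $X_i$ contain fewer than $kp^a$ nonzero functionals in all. So a random $U$ fails for a given decomposition with probability at most $1/2$. There are fewer than $p^{k^2}2^k$ decompositions into nonzero subspaces. Choose the members independently and apply the union bound. ∎

**Lemma (product of indices).** Let $\mathcal U$ be $a$-generic, and let $K_i\subseteq W$ be subspaces with $\bigcap_iK_i=0$. Suppose that for all $i$ and all $U\in\mathcal U$ we have subgroups $H_{i,U}\subseteq A(U)$ with
$$H_{i,U}\cap W\subseteq K_i,\qquad [A(U):H_{i,U}]<pq^a.$$
Then $\prod_i[A(U):H_{i,U}]\ge q^k$ for some $U\in\mathcal U$.

*Proof.* The annihilators $K_i^\perp$ span $W^*$, so there are subspaces $X_i\subseteq K_i^\perp$ with $W^*=\bigoplus_iX_i$. The index bound, applied with the annihilator of $X_i$, gives
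$$[A(U):H_{i,U}]\ \ge\ |X_i|\cdot|(X_i)_{|U}|^{e-1}.\tag{2}$$

Suppose that some $\dim X_i>a$. Take an $a$-dimensional subspace of $X_i$, and complete it by lines to a decomposition of $W^*$. Genericity gives a $U$ with $|(X_i)_{|U}|\ge p^a$. The right side of (2) is then at least $pq^a$, contrary to hypothesis.

Thus all $\dim X_i\le a$, and for some $U$ restriction is injective on every $X_i$. For this $U$, the product of the right sides of (2) is $\prod_i|X_i|^e=q^k$. ∎

### C. The codes

Let $A_1,\dots,A_B$ be subgroups of $V$. Consider words made of $B$ consecutive *blocks* of $\ell$ symbols each, where the symbols of block $b$ lie in $A_b$. Call a word *legal* if the sum of each block lies in $W$. The *accumulator code* consists of the legal words whose total sum is zero.

Given a list $\mathcal U$ of $d$-dimensional subspaces, put
$$w=k+(e-1)d,\qquad r=\lceil2k\log_2q\rceil,\qquad T=w\lceil q^2w\ln p\rceil,\qquad \ell=rwT+2.$$
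A *round* consists of one block with alphabet $A(U)$ for each $U\in\mathcal U$. Let $\mathcal C_{\mathcal U}$ be the accumulator code with $r+1$ rounds.

The running sum of a codeword always lies in the current alphabet $A(U)$. Taking it as the state gives a conventional group realization of $\mathcal C_{\mathcal U}$ of width $p^w$.

## IV. Observer factorizations

### A. Subset sums

The next lemma will turn repeated losses of information by an observer into the loss of an entire subgroup.

**Lemma (subset sums).** Let $Q$ be a group over $\mathbb Z_q$ with $|Q|\le p^w$. The subset sums of any sequence of $T$ nonzero elements of $Q$ include all elements of some nonzero subgroup.

*Proof.* Put $\tau=T/w$, and start with $H=Q$. While some proper subgroup of $H$ misses fewer than $\tau$ of the terms lying in $H$, replace $H$ by that subgroup. There are at most $w$ replacements. So some term lies in the final $H$, and $H\ne0$.

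Let $\chi$ be a nontrivial complex character of $H$. At least $\tau$ of the terms $h$ in $H$ have $\chi(h)\neq1$. Each of these satisfies $|1+\chi(h)|/2\le\cos(\pi/q)\le\exp(-1/q^2)$.

By Fourier inversion, a uniformly random subset of the terms in $H$ has a given sum $z\in H$ with probability
$$\frac1{|H|}\sum_\chi\overline{\chi(z)}\prod_h\frac{1+\chi(h)}2\ \ge\ \frac{1-(|H|-1)\exp(-\tau/q^2)}{|H|}.$$
This is positive, since $\exp(-\tau/q^2)\le p^{-w}$. ∎

### B. The lower bound

**Theorem (observer factorizations).** Let $\mathcal U$ be $a$-generic. Every observer factorization of $\mathcal C_{\mathcal U}$ with factor width less than $pq^a$ has width at least $q^k$. There is one with factor width $q$ and width $q^k$.

*Proof.* For the second statement, use one observer for each of the $k$ coordinates of $V$. It stores that coordinate of the running sum. It checks divisibility by $p^{e-1}$ at the end of each block, and checks for zero at the end of the word.

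For the first statement, suppose that a factorization has factor width less than $pq^a$ and width less than $q^k$.

*Step 1: reduction to one round.* Call an observer *idle* if it accepts every legal word.

An observer that has a single state at the beginning of both the first and second rounds is idle. Indeed, write a legal word as $(y,z)$, where $y$ is the first round. By changing one symbol by an element of $W$, we obtain codewords $(y,z')$ and $(y',z)$. The path for $y$ in the first and the path for $z$ in the second join into a trajectory.

At each time, fewer than $k\log_2q$ observers have more than one state. Hence at most $r$ observers are not idle, and we consider only these from now on. One of the $r+1$ rounds has none of their start times in its interior. Fix all symbols outside that round to zero, and let "word" now mean the contents of that round.

Each observer enters the round in a fixed state and reads the word deterministically. Every legal word with sum zero is accepted by all of them. Every other legal word is rejected by at least one.

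*Step 2: ambiguity sets.* Call a proper prefix $u$ of a word *legal* if each of its complete blocks has sum in $W$. Let $\sigma(u)$ be the sum of its symbols, which lies in the alphabet of the next symbol. Appending $-\sigma(u),0,\dots,0$ gives a legal word with sum zero. So observer $i$ reaches a well-defined state $s_i(u)$. Define
$$\Delta_i(u)=\{\sigma(u')-\sigma(u):\ u'\text{ legal},\ |u'|=|u|,\ s_i(u')=s_i(u)\}.$$

These sets have three properties.

(i) If the next symbol does not end a block and $s_i(ux')=s_i(ux)$, then $\Delta_i(ux)\supseteq\Delta_i(u)+(x'-x)$. Taking $x'=x$ gives $\Delta_i(ux)\supseteq\Delta_i(u)$.

(ii) If $ux$ is any legal proper prefix, then $\Delta_i(ux)\supseteq\Delta_i(u)\cap W$.

(iii) $W\cap\bigcap_i\Delta_i(u)=\{0\}$.

For (i), extend a witness $u'$ by $x'$. For (ii), extend it by $x$, and note that $u'x$ is legal because $\sigma(u'x)-\sigma(ux)\in W$.

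For (iii), let $h$ lie in the intersection, with witness $u_i$ for observer $i$. Let $v=(-\sigma(u)-h,0,\dots,0)$. Then $u_iv$ is legal with sum zero, so observer $i$ accepts it, and therefore also accepts $uv$. Thus all observers accept the legal word $uv$, whose sum is $-h$. Hence $h=0$.

*Step 3: forcing subgroups.* We build a legal prefix $u$ block by block, while maintaining subgroups $H_i\subseteq\Delta_i(u)$ of the current alphabet $A=A(U)$. Initially $u$ is empty and all $H_i=0$.

A *collision* for observer $i$ is a pair $x,x'\in A$ with $s_i(ux)=s_i(ux')$ and $x'-x\notin H_i$. While some observer has a collision, choose one such observer and collision, append $x$ to $u$, and record $x'-x$ for that observer.

By (i), $\Delta_i(u)$ contains $H_i+z$ for every subset sum $z$ of the records of observer $i$. When there are $T$ such records, apply the subset sum lemma to $A/H_i$. It shows that $\Delta_i(u)$ contains a subgroup of $A$ strictly containing $H_i$. Replace $H_i$ by this subgroup, and erase the records of observer $i$.

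Since $|A|=p^w$, each observer is chosen at most $wT$ times in a block. So the process stops after at most $rwT=\ell-2$ symbols. In particular, the next symbol never ends the block, as (i) requires.

When the process stops, set $H_{i,U}=H_i$. There are now no collisions, so symbols in different cosets of $H_{i,U}$ lead observer $i$ to different states. At the next time $j$ we therefore have
$$|\mathcal S_{i,j}|\ge[A(U):H_{i,U}]\quad\text{for all }i.\tag{3}$$

If blocks remain, complete the current one with $-\sigma(u),0,\dots,0$. Replace each $H_i$ by $H_i\cap W$, as (ii) permits, erase all records, and continue with the next block.

*Step 4: conclusion.* The subspaces $H_{i,U}\cap W$ can only grow from block to block. Let $K_i$ be the one obtained in the last block. Then $K_i$ contains all the others, and $\bigcap_iK_i=0$ by (iii).

By (3), every index $[A(U):H_{i,U}]$ is less than $pq^a$. The lemma on the product of indices gives a block in which their product is at least $q^k$. By (3) again, the width is at least $q^k$, a contradiction. ∎

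### C. Worst-case width

**Corollary (cost of observers).**

(a) Let $N$ be a power of $p$ and $M$ a power of $q$, with $q\le M\le N$. Some code over $\mathbb Z_q$ has a conventional realization of width $N$, while the least width of an observer factorization with factor width at most $M$ is exactly $N^e/M^{e-1}$.

(b) Fix $q$. Let $a\ge1$ and $d=a+\lceil\log_p2k\rceil\le k$, and put $N=p^{k+(e-1)d}$ and $M=q^a$. Some code over $\mathbb Z_q$ of length $O(\log^7N)$ has a conventional realization of width $N$, while that least width is at least $N^e/\big(M^{e-1}(2pk)^{e(e-1)}\big)$.

*Proof.* We have $q^k=(p^w)^e/q^{(e-1)d}$. For (a), write $M=q^d$, take $k=\log_pN-(e-1)d\ge d$, and use all $d$-dimensional subspaces. For (b), use an $a$-generic list with $O(k^2)$ members. The length is then $(r+1)|\mathcal U|\ell=O(k^7)$. ∎

With the upper bounds, this shows that the worst-case width for conventional realizations is $\Theta(N^e)$ for fixed $q$ and fixed $M\ge q$. Part (b) shows that the exponent $e$ is already approached at lengths polynomial in the number of state bits.

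If $e$ may grow, then the cost is superpolynomial. Taking $M=q$ and $N=q^2$ in (a) gives width $N^{(\log_pN+2)/4}$, against the upper bound $N^{(\log_pN+1)/2}$.

**Example (an 8-state code over $\mathbb Z_4$).** Take $q=4$, $k=2$ and $d=1$, and let $\mathcal U$ consist of the three lines of $W$. Every alphabet is isomorphic to $\mathbb Z_4\times\mathbb Z_2$.

A dual codeword repeats one character throughout each block, and these characters have a common restriction $\lambda$ to $W$. The words with $\lambda=0$ form a direct sum of one-block subcodes of order 2. The words with $\lambda\ne0$ have no zero symbol. So the dual code has one granule of order 2 for each block, and one of order 4 for the whole time axis.

The observer granules of $\mathcal C_{\mathcal U}$ are the character groups of these granules [7]. A dual of the controller canonical realization of [4] would thus have factors of widths 2 and 4, and 8 states in all. By the theorem, every observer factorization whose factors have fewer than 8 states needs at least 16.

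## V. Homomorphic factorizations

### A. From factors to subgroups

The dual of a tail-biting group realization need not be an observer, so Section IV does not cover all homomorphic factorizations. We use (1) instead.

**Lemma (homomorphic factors).** Let $\mathcal C$ be an accumulator code with block length $\ell$. Let $\{\mathcal R_i\}$ be a homomorphic factorization of $\mathcal C^\perp$ of width less than $2^{\ell-1}$. Then there are subspaces $K_i\subseteq W$ and subgroups $H_{i,b}\subseteq A_b$ such that:

(a) $\bigcap_iK_i=0$, and $H_{i,b}\cap W\subseteq K_i$ for all $i$ and $b$;

(b) for each $b$ there is a time $j$ with $|\mathcal S_{i,j}|\ge[A_b:H_{i,b}]$ for all $i$.

*Proof.* We may assume that each $\mathcal R_i$ is reduced. Let $\mathcal D_i$ be its code, so that $\bigcap_i\mathcal D_i^\perp=\mathcal C$. Since $\mathcal C$ contains every zero-sum word supported in one block, each word of $\mathcal D_i$ is constant on each block.

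Let $P_{i,b}$ be the group of values taken by $\mathcal D_i$ on block $b$, and let $H_{i,b}\subseteq A_b$ be its annihilator. Then $[A_b:H_{i,b}]=|P_{i,b}|$. Let $K_i$ be the set of sums of the legal words in $\mathcal D_i^\perp$.

(a) If $h\in H_{i,b}\cap W$, then the word with a single entry $h$ in block $b$ is legal and lies in $\mathcal D_i^\perp$. So $h\in K_i$. If $h\in\bigcap_iK_i$, then the legal words with sum $h$ form a coset of $\mathcal C$ contained in every $\mathcal D_i^\perp$. So $h=0$.

(b) Call a time $j$ in the interior of block $b$ *bad* if some $\mathcal R_i$ has a trajectory with $s_j=0$ and a nonzero value on block $b$. At an interior time that is not bad, the state of each $\mathcal R_i$ determines its value on the block, and (b) follows.

Suppose $j$ is bad because of $\mathcal R_i$. Let $\mathcal F$ be the fragment that contains everything except $\mathcal S_j$. Every smaller fragment omits symbol $j-1$ or symbol $j$, so all of $\mathfrak B_{<\mathcal F}$ vanishes on block $b$. The given trajectory thus shows that $\Gamma_{\mathcal F}$ is nontrivial.

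By (1), this granule contributes a factor of at least 2 to $|\mathcal S_{i,0}|$. If all $\ell-1$ interior times of the block were bad, the width would be at least $2^{\ell-1}$. ∎

### B. Small factors

**Theorem (homomorphic factorizations).** Let $\mathcal U$ be $a$-generic. The code $\mathcal C_{\mathcal U}^\perp$ has a conventional group realization of width at most $p^{k+(e-1)d}$. Among its homomorphic factorizations with factor width less than $pq^a$, the least width is exactly $q^k$.

*Proof.* The first statement follows from duality of minimal realizations. The $k$ coordinate observers of Section IV-B accept group codes. The minimal realizations of their duals give a homomorphic factorization with factor width at most $q$ and width at most $q^k$.

Since $q^k\le2^{\ell-1}$, the preceding lemma applies to any factorization of smaller width. If its factor width is less than $pq^a$, then the subgroups obtained in any one round contradict the lemma on the product of indices. ∎

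The corollary of Section IV-C therefore also holds for homomorphic factorizations. In particular, for fixed $q$, no family of group trellises of bounded width can serve as building blocks with worst-case cost $o(N^e)$.

### C. Large factors

For $M$ a power of $q$, the lower bound above is $N(N/M)^{e-1}$, while the upper bound is $N(N/M)^{2(e-1)}$. For $e\ge 3$, the factor 2 in the exponent cannot be reduced.

**Theorem (large factors).** Let $e\ge3$ and $t\ge1$, and put $N=p^{8t(e-1)}$ and $M=N/p^t$. Some code over $\mathbb Z_q$ has a conventional realization of width at most $N$, while the least width of a homomorphic factorization with factor width at most $M$ is exactly $N(N/M)^{2(e-1)}$.

*Proof.* Let $k=6t(e-1)$, and write $W=Y_1\oplus Y_2$ with $\dim Y_1=\dim Y_2=k/2\ge6t$. Choose $\ell$ with $2^{\ell-1}\ge Np^{2t(e-1)}$. Let $\mathcal C$ be the accumulator code whose alphabets are, in order:

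1. $A(U,Y_1)$ for all $U\subseteq Y_1$ of dimension $5t$;
2. $A(U)$ for all $U\subseteq W$ of dimension $2t$;
3. $A(U,Y_2)$ for all $U\subseteq Y_2$ of dimension $5t$.

Each alphabet has order $N$. The running sum of a codeword lies in the current alphabet. (In the third part, it is the negative of the sum of the remaining symbols.) So $\mathcal C$ and $\mathcal C^\perp$ have conventional realizations of width at most $N$, and the upper bound applies to $\mathcal C^\perp$.

Suppose that $\mathcal C^\perp$ has a homomorphic factorization with factor width at most $M$ and width less than $Np^{2t(e-1)}$. Take $K_i$ and $H_{i,b}$ from the lemma of Section V-A.

If $\dim(K_i\cap Y_1)=s<t$, then some $5t$-dimensional $U\subseteq Y_1$ meets $K_i$ trivially. By the index bound, $\mathcal R_i$ has at least $N/p^s>M$ states in that block, which is impossible. The same argument applies to $Y_2$. Hence $\dim K_i\ge2t$ for all $i$.

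Choose $X_i\subseteq K_i^\perp$ with $W^*=\bigoplus_iX_i$, and put $a_i=\dim X_i\le k-2t$. We claim that
$$\sum_i\min(a_i,2t)\ge4t.$$
If some $a_i\ge2t$, then that term contributes $2t$. The other dimensions sum to at least $2t$, so they contribute at least $2t$. If there is no such $i$, then the sum is $k\ge4t$.

In each $X_i$ take a subspace of dimension $\min(a_i,2t)$, and complete these by lines to a decomposition of $W^*$. Since the list of all $2t$-dimensional subspaces is $2t$-generic, some $U$ in the second part has $\dim(X_i)_{|U}\ge\min(a_i,2t)$ for all $i$. By the index bound in the form (2), the width is at least $p^{k+4t(e-1)}=Np^{2t(e-1)}$, a contradiction. ∎

## VI. Conclusion

Over $\mathbb Z_{p^e}$, making the factors in Forney's theorem homomorphic while keeping their size bounded raises the worst-case width from $N$ to $\Theta(N^e)$. For conventional realizations, the dual factorization into observers has the same cost, even when the observers are nonhomomorphic. A minimal realization built from observer granules must therefore in general do more than run one deterministic machine per granule in parallel.

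When $M=N^\alpha$ with $0<\alpha<1$, our bounds place the worst-case exponent between $1+(e-1)(1-\alpha)$ and $\min\{e,\ 1+2(e-1)(1-\alpha)\}$. We have not determined the full curve.

The proof in Section IV uses determinism and start times. Whether intersections of arbitrary nonlinear trellises can do better remains open.
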